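# Quantized Compressive Sampling Can Escape Saddle Points Without Injected Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Compressive Sampling (QCS) compresses a gradient with a randomly signed $k\times n$ partial Hadamard matrix and a dithered quantizer. We ask whether its noise can carry training out of saddle points, although that noise vanishes with the gradient. We prove that it can if no two columns of the matrix are equal up to sign. Without error feedback, this condition is also necessary. We assume a loss that is bounded below and has Lipschitz gradient and Hessian, and a non-stationary starting point. Gradients may be exact, or have bounded Lipschitz noise that does not concentrate at one point. With suitable parameters, Unbiased-QCS finds an $\epsilon$-second-order stationary point in $\tilde O(\frac nk\epsilon^{-2})$ iterations from exact gradients. With stochastic gradients and weighted error feedback it needs $\tilde O(\epsilon^{-4}+\frac nk\epsilon^{-3})$ iterations. The earlier bound for compressed SGD requires injected Gaussian noise and has the further term $(\frac nk)^2\epsilon^{-5/2}$. We also give a loss on which QCS needs polynomially many iterations, while uncompressed gradient descent with a standard constant step-size needs $2^{n-1}$.

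## 1 Introduction

Gradient compression is usually analyzed as a source of error, and the aim is to show that the iterates still reach a point with a small gradient. Such a point may be a saddle. Randomly initialized gradient descent avoids strict saddles in the limit (Lee et al. 2016), but it can need exponential time to pass them (Du et al. 2017).

Abdi and Fekri (2020) report that their compressor, QCS, sometimes trains faster than the uncompressed baseline. They suggest that the cause is its quantization noise, which has a roughly fixed signal-to-noise ratio. We ask whether this noise has a provable benefit: *does QCS escape saddle points efficiently on its own?* Earlier work on escape falls into two groups.

**Injected noise-** Adding isotropic noise of a prescribed size gives escape in polynomial time (Ge et al. 2015; Jin et al. 2017; 2021). The work closest to ours is (Avdiukhin and Yaroslavtsev 2021), which extends this to compressed SGD with error feedback. Chen, Li, and Chi (2023) treat heterogeneous workers, and Ren, Tang, and Li (2023) treat gradient estimates along random directions. All of these algorithms add a separate perturbation.

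**Inherent noise-** Daneshmand et al. (2018) use the sampling noise, assuming that its second moment along the direction of most negative curvature is bounded below. Bo and Wang (2024) use quantization to avoid saddles, with a quantizer designed so that its noise persists. Noise that vanishes at critical points is less understood. Asymptotic avoidance is known for randomized coordinate descent (Chen, Li, and Lu 2023), but such noise can also make a local maximum attracting (Ziyin et al. 2022).

**Our Contribution** Under the assumptions of Section 2, we prove a second-order guarantee for Unbiased-QCS, with or without weighted error feedback (Theorem 8). It holds from every non-stationary starting point, and the size of the initial gradient enters only through a logarithm. With feedback, the rate matches, up to logarithms, the *first-order* rate of Avdiukhin and Yaroslavtsev (2021). We also show that the choice of Hadamard rows, which plays no role in the variance bound of QCS, can decide whether escape happens at all.

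Like Jin et al. (2017), we compare two coupled runs. To build the second run, we absorb a small control into the dithers of many iterations, in the spirit of asymptotic coupling (Hairer 2002).

### Notations

Matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\|X\|_{L^\iota}=(\mathbb E\|X\|^\iota)^{1/\iota}$. A bar over a vector denotes its average over the $P$ workers. The letter $C$ denotes absolute constants that may change between lines. A point $w$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if $\|\nabla f(w)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(w))\ge-\sqrt{\rho\epsilon}$, with $\rho$ as in Assumption 1.

## 2 Problem Statement and Motivation

Let $\mathbf H$ consist of $k$ rows of a Hadamard matrix of order $n\ge2$. Let $\mathbf T=\mathbf H\mathbf R/\sqrt k$, where $\mathbf R$ is diagonal with independent random signs. Then $\mathbf T\mathbf T^\top=\frac nk\mathbf I$ and $\mathbb E\,\mathbf T^\top\mathbf T=\mathbf I$.

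Unbiased-QCS sends the scale $\|\mathbf Tz\|_\infty/Q$ and a dithered quantization of $\mathbf Tz$ with levels $-Q,\dots,Q$, where $Q\ge1$. The receiver subtracts the dither. The output therefore has the law of

$$\mathcal C(z)=\mathbf T^\top\Big(\mathbf Tz+\frac{\|\mathbf Tz\|_\infty}{Q}\,\varepsilon\Big),\tag{1}$$

where $\varepsilon$ is uniform on $(-\frac12,\frac12)^k$ and independent of $\mathbf T$ (Gray and Stockham 1993; Abdi and Fekri 2020). We work with (1), and note that $\mathbb E\,\mathcal C(z)=z$.

With step-size $\mu$, forgetting factor $\beta$ and residuals $r_{0,p}=0$, training proceeds as

$$\begin{aligned}
z_{t,p}&=\nabla f(w_t)+\zeta(w_t,\xi_{t,p})+\beta r_{t,p}, & e_{t,p}&=z_{t,p}-\mathcal C_{t,p}(z_{t,p}),\\
r_{t+1,p}&=(1-\beta)r_{t,p}+e_{t,p}, & w_{t+1}&=w_t-\mu(\bar z_t-\bar e_t).
\end{aligned}\tag{2}$$

Here $\zeta$ is the sampling noise. The samples $\xi_{t,p}$ are identically distributed, and all samples, signs and dithers are independent. The case $\beta=0$ is QCS without feedback.

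**Assumption 1.** *$\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.*

**Assumption 2.** *For every $w$, we have $\mathbb E\zeta(w,\xi)=0$ and $\sigma(w):=\operatorname{ess\,sup}\|\zeta(w,\xi)\|\le\sigma$. Each map $\zeta(\cdot,\xi)$ is $M$-Lipschitz, with $M\le L$. For some $K\ge1$ and every $w$, each open ball of radius $\sigma(w)/K$ contains $\zeta(w,\xi)$ with probability at most $1/2$.*

Exact gradients satisfy this with $\sigma=M=0$. The noise may be confined to a line, and $K$ enters our bounds only through $\log K$.

**Assumption 3.** *No two columns of $\mathbf H$ are equal up to sign.*

Define the *signal level* $s(w)=\|\nabla f(w)\|+\sigma(w)$. We assume $s_*:=s(w_0)>0$, since otherwise (2) never moves.

The usual escape argument meets three obstacles in (2):

- The noise is proportional to the signal, so a run that approaches a saddle loses its noise.
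- One dither acts in only $k$ dimensions, which need not contain an escape direction.
- Error feedback cancels most of the noise a few iterations later.

**Example (A Chain of Saddles).** The following loss uses the mechanism of Du et al. (2017). Let $\varphi$ be smooth, even and nondecreasing on $[0,\infty)$, with $\varphi=0$ on $[-1,1]$ and $\varphi=1$ outside $(-2,2)$. Put

$$f(x)=\sum_{i=1}^n(2-3\varphi_i)(1-\cos x_i),\qquad \varphi_1=1,\quad\varphi_i=\varphi(x_{i-1})\ \ (i\ge2).\tag{3}$$

**Proposition 1.** *The loss (3) satisfies Assumption 1 with absolute constants $L,\rho$ and $\Delta=6n$. There is an absolute $\epsilon_0>0$ such that gradient descent with any constant $\mu\le1/2$, started anywhere in $[-1,1]^n$, visits no $\epsilon_0$-SOSP before iteration $2^{n-1}$.*

In contrast, Corollary 9 shows that QCS with exact gradients needs only $\tilde O(n^2/k)$ iterations on (3). This holds under Assumption 3, from every starting point in the cube with norm at least $1/n$. When $k=n$ we have $\mathbf T^\top\mathbf T=\mathbf I$, so the speedup is due to the quantizer alone.

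Sections 3 and 4 study the compressor and the feedback, and Section 5 gives the convergence result. All proofs are in the supplementary document at the end.

## 3 The Noise of Quantized Compressive Sampling

Fix a moment order $\iota\ge\max(2,\log k)$ and put $\nu=36\,\iota\,n/k$. In the representation (1), the compression error is Lipschitz.

**Lemma 2.** *Let $E(z)=z-\mathcal C(z)$. With the same $\mathbf T$ and $\varepsilon$ for both arguments,*

$$\|E(z)-E(z')\|_{L^\iota}\le\sqrt\nu\,\|z-z'\|.$$

The next lemma shows that, on average, the dither can push in any chosen direction. It does so using only outcomes in which the quantizer's scale is not too small.

**Lemma 3.** *Let Assumptions 2 and 3 hold. Fix $w,g\in\mathbb R^n$ and a unit vector $v$, and let $z=g+\zeta(w,\xi)$. There is a vector $\psi=\psi(\xi,\mathbf T)\in\mathbb R^k$ such that*

$$\mathbb E[\mathbf T^\top\psi]=v,\qquad\|\mathbf T^\top\psi\|_{L^\iota}\le16\sqrt\nu,\qquad\|\psi\|_1\le16\sqrt n,$$

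*and $\psi=0$ unless $\|\mathbf Tz\|_\infty\ge(\|g\|+\sigma(w))/(6Kn^2)$.*

Without feedback, Assumption 3 cannot be dropped.

**Proposition 4.** *Suppose that Assumption 3 fails, $\beta=0$, and gradients are exact. There are a loss satisfying Assumption 1 and a non-stationary $w_0$ such that, for every $\mu$, $Q$ and $P$, all iterates satisfy $\lambda_{\min}(\nabla^2f(w_t))\le-2$.*

*Remark 1.* Abdi and Fekri (2020) take the first $k$ rows and note that their analysis is the same for any rows. For a Sylvester matrix with $k\le n/2$, the first $k$ rows violate Assumption 3, because columns $j$ and $j+n/2$ coincide. Any row set containing the rows numbered $0,1,2,4,\dots,n/2$ satisfies it. Thus $1+\log_2n$ well-chosen rows are enough.

*Remark 2.* QSGD (Alistarh et al. 2017) and coordinate sparsifiers map zero coordinates to zero. Started at $(1,0)$ with exact gradients of $f(x)=\cos x_2-\cos x_1$, they keep $x_2=0$ forever, with or without feedback. They therefore have no analogue of Theorem 8.

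## 4 Weighted Error Feedback

Fix a horizon $T$ and a curvature threshold $0<\lambda\le L$. From now on, Assumptions 1–3 hold, $C_0$ is a sufficiently large absolute constant, and the parameters satisfy

$$\iota\ge C_0\log\Big(n+P+Q+K+T+\frac1{\mu\lambda}+\frac{L^2}{\rho s_*}\Big),\tag{4}$$

$$\beta=0\quad\text{or}\quad\beta\ge\iota\mu L,\tag{5}$$

$$(\beta+\mu L)\frac nk\Big(1+\frac{\mu M}{\beta+\mu\lambda}\Big)^2\le\iota^{-9},\qquad\frac{\mu LM^2}{P\lambda^2}\le\iota^{-9}.\tag{6}$$

We first show that the signal level changes slowly and that the residual does not cancel the signal. Put

$$m=\Big\lfloor\frac1{100\mu L}\Big\rfloor,\qquad |r|_*=\max\Big\{\beta\max_p\|r_p\|,\ \frac1\iota\sqrt{\frac{P\beta}\nu}\,\|\bar r\|\Big\}.$$

Call a state $(w,r_1,\dots,r_P)$ *regular* if $s(w)>0$ and $|r|_*\le s(w)/8$.

**Lemma 5.** *Start (2) from any regular state, with signal level $s_0$. With probability at least $1-m(P+2)e^{-\iota}$, for all $t\le m$,*

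$$\|w_t-w_0\|\le\frac{s_0}{6L},\qquad|r_t|_*\le(1-\beta)^t|r_0|_*+\frac{s_0}{128},\tag{7}$$

*and hence $s_0/2\le s(w_t)\le3s_0/2$. The same holds if $\nabla f$ is replaced, in (2) and in $s$, by any $2L$-Lipschitz vector field.*

The first-order bound follows from the virtual iterate argument (Stich, Cordonnier, and Jaggi 2018; Karimireddy et al. 2019). It involves the variance inflation factor

$$\omega=1+\frac{\nu\mu L}{\beta+\mu L}.$$

**Lemma 6.** *For every integer $U\ge1$,*

$$\sum_{t<U}\mathbb E\|\nabla f(w_t)\|^2\le\frac{4\Delta}\mu+18\,U\,\frac{\mu L\omega\sigma^2}P.$$

## 5 Convergence Analysis

Define

$$R=\frac\lambda{\rho\iota^5},\qquad\tau_1=\Big\lceil\frac{4\iota}{\mu\lambda}\Big\rceil,\qquad\eta=\min\Big\{s_*,\frac{LR}{2T}\Big\}.$$

A failed escape attempt may leave the run with almost no noise, so we cannot rely on repeated attempts. The next lemma shows that a single attempt fails with very small probability.

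**Lemma 7.** *Start (2) from a regular state $(w,r)$ with $s(w)\ge\eta$ and $\lambda_{\min}(\nabla^2f(w))\le-\lambda/2$. With probability at least $1-e^{-\iota/2}$, the iterates leave the closed ball of radius $R$ around $w$ within $\tau_1$ steps.*

A run whose signal level is below $\eta$ barely moves. Any negative curvature it meets was therefore already present when the level was last above $\eta$. This leads to the main result.

**Theorem 8.** *Let Assumptions 1–3 hold, let $s_*>0$, and let the parameters satisfy (4)–(6). Put*

$$\mathcal G=\frac\Delta{\mu T}+\frac{\mu L\omega\sigma^2}P.$$

*If $t$ is uniform on $\{0,\dots,T-1\}$ and independent of the run, then*

$$\mathbb E\|\nabla f(w_t)\|^2\le18\,\mathcal G,\qquad
\mathbb P\big(\lambda_{\min}(\nabla^2f(w_t))\le-\lambda\big)\le\frac{C\iota^{12}\rho^2}{\lambda^4}\,\mathcal G+e^{-\iota/4}.$$

**Corollary 9.** *Let Assumptions 1–3 hold, with $s_*>0$ and $0<\epsilon\le L^2/\rho$. For suitable parameters, a uniformly chosen iterate among the first $T=\lceil\tilde O(L\Delta\Lambda/\epsilon^2)\rceil$ is an $\epsilon$-SOSP with probability at least $9/10$, where*

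- *with weighted error feedback and $\beta=\tilde\Theta(k/n)$,*
$$\Lambda=\frac{\sigma^2}{P\epsilon^2}+\frac nk\Big(1+\frac\sigma{\sqrt P\,\epsilon}\Big)+\frac{M^2}{P\rho\epsilon};$$
- *without feedback,*
$$\Lambda=\frac nk\Big(1+\frac{\sigma^2}{P\epsilon^2}+\frac{M^2}{\rho\epsilon}\Big).$$

*The tilde hides a fixed power of $\log\big(n+P+Q+K+\Lambda+\frac{L\Delta}{\epsilon^2}+\frac{L^2}{\rho\epsilon}+\frac{L^2}{\rho s_*}\big)$.*

For exact gradients, $\Lambda=n/k$ in both cases. The step-size is then $\tilde\Theta(k/(nL))$, which depends on $\epsilon$ and $\rho$ only through logarithms.

## 6 Discussions

**Comparison of Rates.** The table takes one worker, compression ratio $n/k\ge2$ and Lipschitz stochastic gradients. It omits logarithms and treats $L,\rho,\Delta,\sigma$ as constants. The first two rows are from (Avdiukhin and Yaroslavtsev 2021).

| Compressor, with feedback | Injected noise | Iterations to an $\epsilon$-SOSP |
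|---|---|---|
| General | yes | $\epsilon^{-4}+\frac nk\epsilon^{-3}+n(\frac nk)^2\epsilon^{-5/2}$ |
| Linear | yes | $\epsilon^{-4}+\frac nk\epsilon^{-3}+(\frac nk)^2\epsilon^{-5/2}$ |
| QCS (Corollary 9) | no | $\epsilon^{-4}+\frac nk\epsilon^{-3}$ |

Suppose $n\ge1/\epsilon$ is a power of two, and choose $k\approx n\epsilon+\log_2n$ rows as in Remark 1. A worker then sends $\tilde O(n\epsilon^{-3})$ numbers in total, compared with $\tilde O(n\epsilon^{-13/4})$ in that work. Their theorems cover more compressors and are stated for noise of bounded variance, which is weaker than Assumption 2.

**Limitations.** The powers of $\iota$ are large and have not been optimized. As in the analysis of Abdi and Fekri (2020), the scale is sent exactly and the gradient is compressed as one block. We do not cover their MMSE estimator, and we prove that Assumption 3 is necessary only for $\beta=0$. Our results show that the noise of QCS can give an exponential speedup. They do not show that saddle escape caused the speedups in the original experiments.

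## Supplementary Document

For $\iota\ge2$, martingale differences $D_j$ in a Euclidean space satisfy (Ricard and Xu 2016)

$$\Big\|\sum_jD_j\Big\|_{L^\iota}^2\le(\iota-1)\sum_j\|D_j\|_{L^\iota}^2.\tag{8}$$

We also use Markov's inequality in the form $\mathbb P(\|X\|>e\|X\|_{L^\iota})\le e^{-\iota}$. The constants $C$ never depend on $C_0$, so (4) makes $C\iota^{-1/2}$ as small as we need. Condition (6) gives $\nu(\beta+\mu L)\le36\iota^{-8}$.

### §1 Proofs for Sections 2 and 3

**Proof of Proposition 1.** Each term of (3) lies in $[-2,4]$, involves at most two coordinates, and has bounded derivatives up to order three. Each coordinate appears in at most two terms. This gives the claims on $L$, $\rho$ and $\Delta$.

Let $t_i$ be the first iteration with $|x_i|>1$. Before $t_i$, the update is $x_i\leftarrow x_i-\mu(2-3\varphi_i)\sin x_i$, which multiplies $x_i$ by a number in $[0,1+\mu]$. For $i\ge2$ and before $t_{i-1}$, we have $\varphi_i=0$, and the multiplier is in $[0,1-\mu]$. Hence a finite $t_i$ satisfies $t_i>t_{i-1}$ and

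$$1<(1-\mu)^{t_{i-1}}(1+\mu)^{t_i-t_{i-1}}.$$

This forces $t_i>2t_{i-1}$. Since $t_1\ge1$, we get $t_n\ge2^{n-1}$.

Now let $|x_n|\le1$, and let $i$ be the first index with $|x_i|<2$, so that $\varphi_i=1$. If $|x_i|\le1$, then $\partial_i^2f=-\cos x_i<-1/2$. Otherwise

$$\partial_if=-\sin x_i-3\varphi'(x_i)(1-\cos x_{i+1}).$$

The two terms do not have opposite signs, so $|\partial_if|>1/2$. Thus $\epsilon_0=\min\{1/2,1/(4\rho)\}$ works. ∎

In the cube, $|\partial_if|\ge|\sin x_i|$, so $s_*\ge\|w_0\|/2$. This justifies the use of Corollary 9 in the example.

**Proof of Lemma 2.** Put $y=z-z'$. Since $\|\mathbf T^\top x\|\le\sqrt n\|x\|_\infty$, equation (1) gives

$$\|\mathcal C(z)-\mathcal C(z')\|\le\tfrac32\sqrt n\,\|\mathbf Ty\|_\infty.$$

By Khintchine's inequality, each entry of $\mathbf Ty$ has $L^\iota$ norm at most $\sqrt{\iota/k}\,\|y\|$. Taking the maximum of $k$ entries costs a factor $k^{1/\iota}\le e$. Therefore

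$$\big\|\sqrt n\,\|\mathbf Ty\|_\infty\big\|_{L^\iota}\le e\sqrt{\iota n/k}\,\|y\|.\tag{9}$$

The lemma follows from $1+3e/2<6$. ∎

**Proof of Lemma 3.** We first show that every fixed $z$ satisfies

$$\mathbb P\big(\|\mathbf Tz\|_\infty<\|z\|/(2n^2)\big)\le1/4.\tag{10}$$

Order the coordinates so that $|z_1|\ge|z_2|\ge\cdots$. It suffices to prove $\|\mathbf H\mathbf Rz\|_\infty\ge|z_1|/(2n)$ with probability at least $3/4$. If $|z_2|\le|z_1|/(2n)$, every entry of $\mathbf H\mathbf Rz$ has modulus at least $|z_1|/2$.

Otherwise, fix all signs except the first two. By Assumption 3, the first two columns agree in some row and disagree in another. The four possible values of $\mathbf H\mathbf Rz$ are therefore at pairwise $\ell_\infty$ distance at least $2|z_2|$. At most one of them has $\ell_\infty$ norm below $|z_2|$. This proves (10).

Next let $z=g+\zeta(w,\xi)$ and $s'=\|g\|+\sigma(w)$. Then $\|z\|\ge s'/(3K)$ with probability at least $1/2$. This follows from the triangle inequality if $\|g\|\ge2\sigma(w)$, and from Assumption 2 otherwise. Define

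$$\mathcal E=\Big\{\|z\|\ge\frac{s'}{3K},\ \|\mathbf Tz\|_\infty\ge\frac{\|z\|}{2n^2}\Big\},\qquad\mathbf S=\mathbb E[1_{\mathcal E}\mathbf T^\top\mathbf T].$$

For a unit vector $x$, the variable $\|\mathbf Tx\|^2$ is an average of squared Rademacher sums. It has mean $1$ and second moment at most $3$. Conditioning on $z$ and using (10) with Cauchy–Schwarz gives

$$x^\top\mathbf Sx\ge\tfrac12\big(1-\sqrt{3/4}\big)\ge\tfrac1{16}.$$

Take $\psi=1_{\mathcal E}\mathbf T\mathbf S^{-1}v$. Then $\mathbb E[\mathbf T^\top\psi]=v$. The norm bounds follow from $\|\mathbf S^{-1}v\|\le16$, from (9), and from $\|\mathbf T\|=\sqrt{n/k}$. ∎

**Proof of Proposition 4.** Suppose columns 1 and 2 are equal up to sign. Take $f(x)=\cos(x_1-x_2)-\cos(x_1+x_2)$, and start with $x_1=x_2=\pi/4$. On the hyperplane $x_1=x_2$, the gradient is a multiple of $(1,1,0,\dots,0)$, and the Hessian has eigenvalue $-2$.

If the first two columns of $\mathbf T$ are opposite, then $\mathbf T\nabla f=0$, and the output (1) is zero. If they are equal, the first two coordinates of the output are equal. In both cases the iterate stays on the hyperplane. ∎

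### §2 Proofs for Section 4

**Proof of Lemma 5.** The function $\sigma(\cdot)$ is $M$-Lipschitz, so $s$ is $3L$-Lipschitz. The bounds on $s(w_t)$ therefore follow from (7).

Let $t^*$ be the first time at which (7) fails. For $j<t^*$ we have $\|z_{j,p}\|\le2s_0$. The variables $e^*_{j,p}=e_{j,p}1_{j<t^*}$, ordered lexicographically, are martingale differences. By Lemma 2, their $L^\iota$ norms are at most $2\sqrt\nu s_0$. For $t\le m$, consider the $P+2$ vectors

$$\beta\sum_{j<t}(1-\beta)^{t-1-j}e^*_{j,p},\qquad\frac1\iota\sqrt{\frac{P\beta}\nu}\sum_{j<t}(1-\beta)^{t-1-j}\bar e^*_j,\qquad\mu L\sum_{j<t}\bar e^*_j.$$

By (8), their $L^\iota$ norms are at most $2\sqrt{\iota\nu\beta}\,s_0$, $2\iota^{-1/2}s_0$ and $\sqrt{\iota\nu\mu L}\,s_0$, respectively. Each of these is at most $s_0/(128e)$. Hence, except with probability $m(P+2)e^{-\iota}$, all these vectors have norm at most $s_0/128$ for all $t\le m$.

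Suppose that $t^*\le m$ on this event. At $t=t^*$ the starred sums equal the unstarred ones, and $\mu\sum_{j<t}\|\bar z_j\|\le s_0/(50L)$. Both parts of (7) then hold at $t^*$, a contradiction. ∎

**Proof of Lemma 6.** Write $G_t=\mathbb E\|\nabla f(w_t)\|^2$ and $\Sigma=\sum_{t<U}G_t$. Put $\tilde w_t=w_t-\mu\bar r_t$ if $\beta>0$, and $\tilde w_t=w_t$ if $\beta=0$. Then

$$\tilde w_{t+1}=\tilde w_t-\mu\nabla f(w_t)-\mu N_t,\qquad\mathbb E\|N_t\|^2\le\frac\omega P(G_t+\sigma^2).\tag{11}$$

The martingale difference $N_t$ equals $\bar\zeta_t$ if $\beta>0$, and $\bar\zeta_t-\bar e_t$ if $\beta=0$.

For $\beta>0$, let $V=\sum_{t<U}\mathbb E\|e_{t,p}\|^2$, which is the same for all $p$. The errors $e_{t,p}$ are orthogonal, so

$$\sum_{t<U}\mathbb E\|r_{t,p}\|^2\le\frac V\beta,\qquad\sum_{t<U}\mathbb E\|\bar r_t\|^2\le\frac V{P\beta}.$$

Lemma 2 gives $V\le\nu(2\Sigma+U\sigma^2+2\beta V)$, and hence $V\le4\nu(\Sigma+U\sigma^2)$. By (5), $\nu\mu L/\beta\le2\omega$. Therefore

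$$L^2\sum_{t<U}\mathbb E\|w_t-\tilde w_t\|^2\le\frac{8\mu L\omega}P(\Sigma+U\sigma^2).$$

This also holds trivially for $\beta=0$. By smoothness,

$$\mathbb Ef(\tilde w_{t+1})\le\mathbb Ef(\tilde w_t)-\frac\mu2G_t+\frac{\mu L^2}2\mathbb E\|w_t-\tilde w_t\|^2+\frac{L\mu^2}2\big(G_t+\mathbb E\|N_t\|^2\big).$$

Summing gives $\Sigma\le2\Delta/\mu+\mu L\Sigma+9\mu L\omega(\Sigma+U\sigma^2)/P$. By (6), the total coefficient of $\Sigma$ on the right is at most $1/2$. ∎

### §3 Proof of Lemma 7

Restart the clock at the given state, and let $s_0\ge\eta$ be its signal level. Let $\mathbf A=\nabla^2f(w_0)$ have smallest eigenvalue $-\lambda_0$, with unit eigenvector $v$. Thus $\lambda/2\le\lambda_0\le L$. Put

$$a=1+\mu\lambda_0,\quad h=\beta+\mu\lambda_0,\quad\chi=\frac{\mu\lambda_0}h,\quad\tau=\Big\lceil\frac{2\iota}{\mu\lambda_0}\Big\rceil,\quad\theta=\frac{6R}{\chi a^\tau}.$$

We have $m\le\tau\le\tau_1$, $\log\tau\le\iota$, $a^m\le2$ and $a^\tau\ge e^\iota$.

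**Step 1: Localization.** Let $\pi$ be the projection onto the closed ball of radius $R$ around $w_0$, and put

$$b(w)=\nabla f(\pi w)+\mathbf A(w-\pi w).$$

Then $b=\nabla f$ on the ball, and $w\mapsto b(w)-\mathbf Aw$ is $\rho R$-Lipschitz on $\mathbb R^n$. In particular, $b$ is $2L$-Lipschitz.

From now on, run (2) with $b$ in place of $\nabla f$, and let $X=\langle v,w_\tau-w_0\rangle$. If the original run stays in the ball up to time $\tau$, the two runs coincide and $|X|\le R$. It suffices to prove

$$\mathbb P(|X|\le R)\le e^{-\iota/2}.\tag{12}$$

Define a *controlled run* $(w',r')$ with the same initial state, samples, signs and dithers. Its only difference is that

$$e'_{t,p}=z'_{t,p}-\mathcal C_{t,p}(z'_{t,p})+1_{t<m}\frac{\theta a^{t+1}}{\mu m}\mathbf T_{t,p}^\top\psi_{t,p}.$$

Here $\psi_{t,p}$ is given by Lemma 3 at $w'_t$, with $g=g_{t,p}:=b(w'_t)+\beta r'_{t,p}$. Let $X'=\langle v,w'_\tau-w_0\rangle$. We show that $X'$ has nearly the law of $X$, and that $X'\ge X+3R$ with high probability.

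**Step 2: The control can be hidden in the dither.** For $t<m$, suppose that

$$\|g_{t,p}\|+\sigma(w'_t)\ge s_0/4.\tag{13}$$

Then the control has the same effect as replacing $\varepsilon_{t,p}$ in (1) by $\varepsilon_{t,p}-d_{t,p}$, where

$$d_{t,p}=\frac{\theta a^{t+1}Q}{\mu m\,\|\mathbf T_{t,p}z'_{t,p}\|_\infty}\,\psi_{t,p}.$$

Set $d_{t,p}=0$ if $\psi_{t,p}=0$, if (13) fails, or if $t\ge m$. Lemma 3 and $\chi\ge\mu\lambda/2$ give

$$\|d_{t,p}\|_1\le\frac{CQKn^3}{\mu\lambda}\cdot\frac{LR}\eta\,e^{-\iota}\le e^{-3\iota/4}.$$

The last step uses (4) and $LR/\eta\le2T+L^2/(\rho s_*)$.

Let $\varepsilon''_{t,p}$ be $\varepsilon_{t,p}-d_{t,p}$ reduced modulo $1$ into the dither cube. The shifts at time $t$ are determined by the past and by the current samples and signs. Conditionally on these, the $\varepsilon''_{t,p}$ are independent and uniform. The uncontrolled run $(w'',r'')$ driven by $\varepsilon''$ therefore has exactly the law of $(w,r)$.

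The runs $(w',r')$ and $(w'',r'')$ agree until a shifted dither leaves the cube or (13) fails. The first event has probability at most $mPe^{-3\iota/4}$. If (13) fails while the runs agree, then $(w'',r'')$ violates (7), because (7) makes the left side of (13) at least $s_0/2-s_0/8-s_0/128$. Writing $X''=\langle v,w''_\tau-w_0\rangle$ and using Lemma 5, we obtain

$$X''\overset{d}{=}X,\qquad\mathbb P(X''\ne X')\le mPe^{-3\iota/4}+m(P+2)e^{-\iota}.\tag{14}$$

**Step 3: Equations for the difference.** Put

$$x_t=\frac{w'_t-w_t}{\theta a^t},\quad q_{t,p}=\frac{\mu(r'_{t,p}-r_{t,p})}{\theta a^t},\quad\mathbf B=\frac{\mathbf I-\mu\mathbf A}a,\quad c=\frac{1-\beta}a,\quad\phi_t=\frac{1_{t<m}}mv.$$

By Lemma 3, $\mu(e'_{t,p}-e_{t,p})/(\theta a^{t+1})=\phi_t+D_{t,p}$, where $D_{t,p}$ is a martingale difference in $t$. Subtracting the two runs gives $x_0=q_{0,p}=0$ and

$$q_{t+1,p}=c\,q_{t,p}+\phi_t+D_{t,p},\tag{15}$$

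$$x_{t+1}=\mathbf Bx_t-\tfrac\beta a\bar q_t+\phi_t+\bar D_t+y_t+Z_t.\tag{16}$$

Here $y_t$ comes from the nonlinear part of $b$. The martingale difference $Z_t$ comes from the averaged difference of sampling noises. By Step 1, Assumption 2 and (8),

$$\|y_t\|\le\mu\rho R\|x_t\|,\qquad\|Z_t\|_{L^\iota}\le\mu M\sqrt{\iota/P}\,\|x_t\|_{L^\iota}.\tag{17}$$

Subtracting the average of (15) from (16) gives

$$x_{t+1}-\bar q_{t+1}=\mathbf B(x_t-\bar q_t)-\tfrac\mu a\mathbf A\bar q_t+y_t+Z_t.\tag{18}$$

**Step 4: A weighted norm.** For a random sequence $u$ and deterministic matrices $\mathbf J_j$, define

$$[u]=\max_{0\le t\le\tau}(m+t)\|u_t\|_{L^\iota},\qquad(\mathbf J*u)_t=\sum_{j<t}\mathbf J_{t-1-j}u_j.$$

All our variables are bounded over a finite horizon, so these norms are finite. Suppose $\|\mathbf J_j\|\le1/(\ell+j)$ for $j\le\tau$, where $1\le\ell\le m$. Then

$$[\mathbf J*u]\le C\iota[u],\qquad\text{and for martingale differences}\quad[\mathbf J*u]\le C\sqrt{\iota/\ell}\,[u].\tag{19}$$

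To see this, note that

$$\frac{m+t}{(\ell+t-1-j)(m+j)}\le\frac1{\ell+t-1-j}+\frac1{m+j}.$$

Over $j<t$, the right side has sum at most $C\iota$ and sum of squares at most $C/\ell$. The triangle inequality and (8) give (19).

Let $m_0=\lfloor1/(100(\beta+\mu L))\rfloor$, so that $1\le m_0\le m$. For $j\le\tau$, the kernels we need satisfy

$$\|\mathbf B^j\|\le\frac{2\tau}{m+j},\qquad\mu\|\mathbf A\mathbf B^j\|\le\frac{C\iota}{m+j},\qquad hc^j\le\frac C{m_0+j}.\tag{20}$$

The first holds because $0\preceq\mathbf B\preceq\mathbf I$. For the second, an eigenvalue $\alpha\ge0$ of $\mathbf A$ satisfies $\mu\alpha e^{-\mu\alpha j}(m+j)\le2$. A negative eigenvalue satisfies $\mu|\alpha|(m+j)\le2\mu\lambda_0\tau\le C\iota$. The third follows from $c\le e^{-h/2}$ and $hm_0\le1$.

**Step 5: The fluctuations are small.** Put

$$\delta=\sqrt{\iota/m_0}\,\max_p[D_{\cdot,p}],\qquad\Theta=\iota+\delta.$$

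We repeatedly apply (19) with the kernels (20). Since $[\phi]\le2$, equation (15) gives $h[q_{\cdot,p}]\le C\Theta$. By (17), (6) and the choice of $R$,

$$[y]\le\mu\lambda\iota^{-5}[x],\qquad\sqrt{\iota/m}\,[Z]\le C\mu\lambda\iota^{-7/2}[x].$$

Since $\mu\lambda\tau\le C\iota$, equation (18) gives

$$[x]\le C\iota^2[\bar q]+C\tau\iota[y]+C\tau\sqrt{\iota/m}\,[Z]\le C\iota^2[\bar q]+C\iota^{-5/2}[x].$$

Consequently,

$$h[x]\le C\iota^2\Theta,\qquad[y]\le C\iota^{-3}\chi\Theta,\qquad\sqrt{\iota/m}\,[Z]\le C\iota^{-3/2}\chi\Theta.\tag{21}$$

Next, equation (16) and $\beta\le h$ give

$$\mu[\mathbf Ax]\le C\iota^2\big(\beta[\bar q]+[\phi]+[y]\big)+C\iota\sqrt{\iota/m}\,\big([\bar D]+[Z]\big)\le C\iota^2\Theta.$$

Finally, Lemma 2 applied to $z'_{t,p}$ and $z_{t,p}$, together with Lemma 3, gives

$$[D_{\cdot,p}]\le C\sqrt\nu\Big(1+\mu[\mathbf Ax]+\mu(\rho R+M)[x]+\beta[q_{\cdot,p}]\Big)\le C\sqrt\nu\,\iota^2\Big(1+\frac{\mu M}h\Big)\Theta.$$

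Since $h\ge(\beta+\mu\lambda)/2$, condition (6) implies $\sqrt{\iota\nu/m_0}\,(1+\mu M/h)\le C\iota^{-7/2}$. Hence $\delta\le C\iota^{-3/2}(\iota+\delta)$, and therefore

$$\delta\le C\iota^{-1/2},\qquad\Theta\le2\iota.\tag{22}$$

**Step 6: The feedback leaves a fraction $\chi$ of the control.** Let $\Phi_t=\langle v,x_t-(1-\chi)\bar q_t\rangle$. We have $\mathbf Bv=v$ and $\chi\beta=(1-\chi)\mu\lambda_0$. Equations (15) and (16) then give

$$\Phi_{t+1}=\Phi_t+\langle v,\ \chi\phi_t+\chi\bar D_t+y_t+Z_t\rangle.$$

The terms $\langle v,\phi_t\rangle$ sum to $1$, and their contribution to $\langle v,\bar q_\tau\rangle$ is nonnegative. Hence $\langle v,x_\tau\rangle\ge\chi-\Xi$, where

$$\Xi=\chi\Big\|\sum_{t<\tau}\bar D_t\Big\|+\sum_{t<\tau}\|y_t\|+\Big\|\sum_{t<\tau}Z_t\Big\|+\Big\|\sum_{t<\tau}c^{\tau-1-t}\bar D_t\Big\|.$$

By (8), (19)–(22) and $1/(h\tau)\le\chi$,

$$\|\Xi\|_{L^\iota}\le C\Big(\chi\delta+\iota[y]+\sqrt{\iota/m}\,[Z]+\frac\delta{h\tau}\Big)\le C\iota^{-1/2}\chi\le\frac\chi{2e}.$$

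Thus, except with probability $e^{-\iota}$, we have $X'-X\ge\theta a^\tau\chi/2=3R$.

Combining this with (14) and (4) gives $X''\ge X+3R$ except with probability $e^{-\iota/2}$. Since $X''$ has the law of $X$,

$$\mathbb P(X\le R)=\mathbb P(X''\le R)\le\mathbb P(X\le-2R)+e^{-\iota/2}.$$

So $\mathbb P(-2R<X\le R)\le e^{-\iota/2}$, which implies (12). ∎

### §4 Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8.** The gradient bound follows from Lemma 6. We prove the curvature bound in three parts.

*A good event.* Apply Lemma 5 on consecutive blocks of $m$ steps. Suppose a block starts with $s>0$ and $|r|_*\le s/32$, as the first one does. Then (7) shows that every state in the block is regular. It also gives $|r|_*\le s/32$ at the end of the block, because $(1-\beta)^m\le1/4$ if $\beta>0$, while $|r|_*=0$ if $\beta=0$. Every step in the block satisfies

$$\|w_{j+1}-w_j\|\le s(w_{j+1})/L.\tag{23}$$

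Let $\mathcal A$ be the event on which both of the following hold:

- Regularity and (23) hold up to time $T+\tau_1$.
- The conclusion of Lemma 7 holds from every time $j<T$ at which its hypotheses hold.

By the Markov property and (4),

$$\mathbb P(\mathcal A^c)\le(T+\tau_1+m)(P+2)e^{-\iota}+Te^{-\iota/2}\le e^{-\iota/4}.$$

*Negative curvature forces movement.* On $\mathcal A$, let $t<T$ satisfy $\lambda_{\min}(\nabla^2f(w_t))\le-\lambda$. Let $t_0\le t$ be the last time with $s(w_{t_0})\ge\eta$. It exists because $s_*\ge\eta$.

By (23), all iterates between $t_0$ and $t$ lie within $T\eta/L\le R/2$ of $w_{t_0}$. Hence $\lambda_{\min}(\nabla^2f(w_{t_0}))\le-\lambda/2$, and Lemma 7 applies at $t_0$. The exit it provides occurs at some $t'\in(t,t+\tau_1]$, and $\|w_{t'}-w_t\|>R/2$.

Put $\kappa=\iota\sqrt{\mu L\omega/P}$, which is at most $1/6$. Regularity gives $\|w_j-\tilde w_j\|\le\kappa s(w_j)/L$. Since $s$ is $3L$-Lipschitz,

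$$\|w_{t'}-w_t\|\le\|\tilde w_{t'}-\tilde w_t\|+\frac{2\kappa}Ls(w_t)+3\kappa\|w_{t'}-w_t\|.$$

It follows that

$$Y_t:=\max_{j\le\tau_1}\|\tilde w_{t+j}-\tilde w_t\|+\frac{2\kappa}Ls(w_t)\ge\frac R4.\tag{24}$$

*Movement is rare.* By (11), Cauchy–Schwarz and Doob's inequality,

$$\mathbb E\max_{j\le\tau_1}\|\tilde w_{t+j}-\tilde w_t\|^2\le2\mu^2\tau_1\sum_{j<\tau_1}G_{t+j}+\frac{8\mu^2\omega}P\sum_{j<\tau_1}(G_{t+j}+\sigma^2).$$

Each index occurs at most $\min(T,\tau_1)$ times among the numbers $t+j$ with $t<T$ and $j<\tau_1$. Lemma 6 with $U=T+\tau_1$ therefore gives

$$\frac1T\sum_{t<T}\sum_{j<\tau_1}G_{t+j}\le C\tau_1\mathcal G.$$

Also, $\omega\le1/(\mu L)\le\tau_1$ and $\kappa^2\sigma^2\le\iota^2\mathcal G$. Hence

$$\frac1T\sum_{t<T}\mathbb EY_t^2\le C\Big(\mu^2\tau_1^2+\frac{\iota^2}{L^2}\Big)\mathcal G\le\frac{C\iota^2\mathcal G}{\lambda^2}.$$

Markov's inequality applied to (24), with $R=\lambda/(\rho\iota^5)$, completes the proof. ∎

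**Proof of Corollary 9.** Take

$$\lambda=\sqrt{\rho\epsilon},\qquad\mu=\frac1{\iota^{14}L\Lambda},\qquad T=\Big\lceil\frac{\iota^{13}\Delta}{\mu\epsilon^2}\Big\rceil.$$

Take $\beta=k/(n\iota^{10})$ with feedback and $\beta=0$ without it. Let $\iota$ be a large constant times the logarithm in the statement. Both $T$ and $1/(\mu\lambda)$ are bounded by polynomials in $\iota$ and the argument of that logarithm, so (4) holds. Conditions (5) and (6) follow by substitution.

With feedback, $\nu/\beta=36\iota^{11}(n/k)^2$, so

$$\frac{\mu L\omega\sigma^2}P\le\frac{\mu L\sigma^2}P+36\iota^{11}\Big(\frac{\mu Ln\sigma}{k\sqrt P}\Big)^2\le C\iota^{-14}\epsilon^2.$$

Without feedback, $\omega\le37\iota n/k$, and the same quantity is at most $37\iota^{-13}\epsilon^2$. In both cases $\mathcal G\le C\iota^{-13}\epsilon^2$. By Theorem 8 and Markov's inequality, the chosen iterate fails to be an $\epsilon$-SOSP with probability at most $C/\iota+e^{-\iota/4}\le1/10$. ∎
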